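# Robust, Secure and Private Cache-aided Retrieval of Arbitrary Symbol-wise Functions from Blind and Adversarial Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ cache-aided users who retrieve functions of $N$ files from distributed servers. Any $I\ge1$ servers must learn nothing about the files, any $J$ must suffice for decoding, and up to $A$ may lie. The signals must be secure and the demands private. The known scheme for this system serves linear functions only.

We show that, for sufficiently long files, every class of symbol-wise functions can be served, whatever their degree. Let $L=J-I-2A$. Our scheme has $1+\epsilon$ times the load of the linear scheme and uses at most $\epsilon$ additional files of memory. Apart from keys, each server stores at most $(1+1/\epsilon)N/L$ files. For caches of at least two files and classes that include file retrieval, storage and load are both optimal within universal constants.

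We also prove that nonlinear demands force a tradeoff between storage and load. Suppose the class contains all polynomials of degree at most two, the memory is $\mu N$, the storage is $\tau N/L$, and $N\to\infty$. We determine the optimal load over all codes within a factor of 4. Its order is
$$\frac1L\cdot\frac{K(1-\mu)}{K\mu+1-1/\tau}.$$
For sublinear memory, and servers that answer linearly from arbitrarily encoded contents, it equals $K\tau/(L(\tau-1))$. The file length used by our schemes is at least exponential in the number of candidate functions.

## I. Introduction

In the coded caching scheme of Maddah-Ali and Niesen (MAN) [1], one broadcast symbol serves several users, each of whom cancels the unwanted terms from its cache. Placement delivery arrays (PDAs) [2] describe this mechanism combinatorially, and the optimal load is known within a factor of about two [3]. Later work added demands for linear combinations of files [4], security against a wiretapper [5], demand privacy through key superposition [6], and MDS-coded servers [7].

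Yan, Zhou and Tang [8] extended this line to servers that are *blind* and *adversarial*. They combined key superposition with Shamir sharing [9]. From any $(K,F,Z,S)$ PDA they obtained the memory, storage and load
$$\Big(1+\frac ZF(N-1),\ \ \frac1L\Big(N+\frac SF\Big),\ \ \frac{S}{LF}\Big)\tag{1}$$
for linear demands.

The restriction to linear demands matters because the servers are blind. A server that sees the files can evaluate any function before it encodes. A blind server must work on shares, and multiplying shares raises their degree. For degree $G$, Lagrange coded computing [10] and private polynomial computation [11] therefore require at least $J>GI+2A$. Linear homomorphic secret sharing has a degree threshold of the same kind [12]. Upload and download can be traded against each other for matrix products when enough servers are present [13]. Beyond the threshold one can store every monomial as an additional file, but then the storage grows like $N^G$.

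This paper determines what nonlinear demands cost when the storage code may be designed freely. Table I gives a comparison.

**Table I. Function retrieval from blind and adversarial servers**

| | Scheme of [8] | Lagrange coding [10], [11] | This work |
|---|---|---|---|
| Demands | linear | degree $G$ | any symbol-wise function |
| Requirement on $J$ | $J>I+2A$ | at least $J>GI+2A$ | $J>I+2A$ |
| Storage per server | $O(N)$ | $O(N)$ | $O(N)$ |
| Coded caching gain | yes | no | yes |

Our contributions are as follows.

1. We convert any PDA into a scheme for an arbitrary class of symbol-wise functions on sufficiently long files. The construction uses a second PDA whose columns are *functions*. Its multicast sums are computed in advance and stored with the library. The servers then need only linear operations.
2. We prove a joint lower bound on memory, storage and load for large libraries. It holds for all codes and uses only quadratic demands. It shows, for example, that bounded load is impossible with minimum storage and sublinear memory, although (1) achieves this for linear demands.
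3. For large libraries and any class containing the polynomials of degree at most two, our bounds on the load differ by a factor of at most 4. They coincide for linear answers at sublinear memory. In that case quadratic functions are exactly as expensive as arbitrary ones.

Several ingredients have precedents. The sharing and keys in our delivery phase come from [6], [8]. Parities that are completed by a later download appear as hints in offline/online private information retrieval (PIR) [14]. Amortization over a very large number of instances was used for branching programs in [15] and for conditional disclosure of secrets in [16]. Our lower bounds hide pointers in the library, where they act like PIR queries. Our storage-load curve also arises for MDS-coded PIR with many messages [17], and storage-download converses for PIR appear in [18]. Those arguments use queries that are independent of the stored data, whereas our pointers may be encoded jointly with it.

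Section II describes the model, and Section III gives an example. Section IV states the results. Sections V, VI and VII prove achievability, the lower bounds and optimality. Section VIII concludes.

*Notations.* We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal S}=(X_i)_{i\in\mathcal S}$. Entropy is denoted by $\mathsf H$, a uniform average by $\operatorname{avg}$, and $\max\{x,0\}$ by $x^+$.

## II. System Model

We use the system of [8] with a larger set of demands. There are $N\ge2$ files, $K$ users and $H$ servers, and each server has a broadcast link to the users. The parameters satisfy $I\ge1$, $0\le A\le I$, $J\le H$ and
$$L:=J-I-2A\ge1 .$$

The library $W=(W_1,\dots,W_N)$ is uniform on $\mathbb F_q^{NB}$. Its $b$-th *sample* is $(W_1[b],\dots,W_N[b])\in\mathbb F_q^N$. A class $\mathcal F$ of functions $\mathbb F_q^N\to\mathbb F_q$ is fixed in advance, and it may contain all such functions. We write $f(W)\in\mathbb F_q^B$ for the result of applying $f$ to each sample.

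*Placement Phase.* A trusted client with randomness $U$ gives server $h$ a content $Z_h$, which is a function of $(W,U)$ with at most $TB$ symbols. User $k$ draws randomness $P_k$. It caches $C_k$, a function of $(W,U,P_k)$ with at most $MB$ symbols. The variables $W,U,P_1,\dots,P_K$ are independent.

*Delivery Phase.* User $k$ demands $f_k\in\mathcal F$ and sends server $h$ a query $Q_{k,h}$ computed from $(f_k,P_k)$. An honest server broadcasts $X_h$, a function of $(Z_h,Q_{[K],h})$ with at most $RB$ symbols.

A scheme must satisfy five constraints.

1. *Server Security.* The contents of any $I$ servers are independent of $W$.
2. *Robust Recovery.* The library can be decoded from the contents of any $J$ servers, even if up to $A$ of these are replaced arbitrarily.
3. *Robust Decoding.* User $k$ can decode $f_k(W)$ from $f_k$, $C_k$ and the signals of any $J$ servers, even if up to $A$ of these are replaced arbitrarily.
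4. *Signal Security.* For every demand vector, the $H$ transmitted signals are jointly independent of $W$. This must remain true when up to $A$ servers form their signals arbitrarily from their joint contents and queries.
5. *Demand Privacy.* For every $\mathcal S\subseteq[K]$ and every value of $W$, the distribution of $(C_{\mathcal S},Q_{[K],[H]},Z_{[H]})$ does not depend on $f_{[K]\setminus\mathcal S}$.

**Remark 1.** Decoding has zero error, and the decoders are not told which servers lie. In [8], constraints 2 and 3 are written as conditional entropies. We use the operational form above, which the scheme of [8] satisfies. The term $2A$ in our lower bounds relies on it.

**Definition 1.** A memory-storage-communication triple $(M,T,R)$ is *achievable* if, for every $\delta>0$, some file length $B$ admits a scheme with parameters $(M+\delta,T+\delta,R+\delta)$. A scheme has *linear answers* if $X_h$ is an affine function of $Z_h$ for every fixed value of the queries. This condition does not restrict the storage encoder, the caches or the decoders.

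The achievable set is closed. It is also convex, because independent schemes can be run on disjoint sets of samples.

**Definition 2.** Fix $K,H,A,I,J,q$, and for each $N$ a class $\mathcal F_N$ that contains all polynomials of degree at most two. A triple $(\mu,\tau,r)$ is *asymptotically achievable* if there are achievable triples $(M_N,T_N,R_N)$ with
$$\limsup_{N\to\infty}\frac{M_N}{N}\le\mu,\qquad \limsup_{N\to\infty}\frac{LT_N}{N}\le\tau,\qquad \limsup_{N\to\infty}LR_N\le r .$$
Let $r^*(\mu,\tau)$ be the infimum of such $r$. Let $r^*_{\rm lin}(\mu,\tau)$ be the same infimum for linear answers.

## III. PDAs and A Toy Example

### A. Placement Delivery Array

**Definition 3** ([2])**.** A $(K,F,Z,S)$ PDA is an $F\times K$ array $[a_{j,k}]$ over $\{*\}\cup[S]$ with $Z$ stars in each column, in which each $s\in[S]$ occurs. Whenever two distinct entries satisfy $a_{j,k}=a_{j',k'}\in[S]$, we require $a_{j,k'}=a_{j',k}=*$.

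For $t\in\{0,\dots,K\}$, the MAN-PDA has one row for each $t$-subset $\mathcal T\subseteq[K]$. Its entry in column $k$ is a star if $k\in\mathcal T$, and otherwise is a symbol naming $\mathcal T\cup\{k\}$. Its parameters satisfy
$$F=\binom Kt,\qquad \frac ZF=\frac tK,\qquad \frac SF=\frac{K-t}{t+1}.\tag{2}$$

### B. A Toy Example

Let $N=2$, and let $\mathcal F=\{g_1,g_2,g_3\}$ consist of any three functions. Consider the PDA
$$\begin{bmatrix}*&1&2\\1&*&3\\2&3&*\end{bmatrix}.$$
Associate its columns with $g_1,g_2,g_3$ and its rows with three samples $\mathbf w_1,\mathbf w_2,\mathbf w_3$. The client appends to these samples one *hint* for each ordinary symbol:
$$\eta_1=g_2(\mathbf w_1)+g_1(\mathbf w_2),\quad \eta_2=g_3(\mathbf w_1)+g_1(\mathbf w_3),\quad \eta_3=g_3(\mathbf w_2)+g_2(\mathbf w_3).$$

To evaluate $g_1$ on all three samples, it suffices to read $(\mathbf w_1,\eta_1,\eta_2)$. The reader computes $g_1,g_2,g_3$ at $\mathbf w_1$ and subtracts the last two values from the hints. The other two functions are symmetric.

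Per sample, this stores 3 symbols and reads $4/3$. Storing only the samples gives the pair $(2,2)$, and storing the three function values as well gives $(5,1)$. Time sharing between those two methods reads $5/3$ at storage 3.

Reading coordinates is a linear operation, so blind servers can do it on shares. Take $K=3$ and $(H,A,I,J)=(4,1,1,4)$, where Lagrange coding cannot evaluate even a product. Using the same array again, now with users as columns, Section V gives $(M,T,R)=(14/9,\,13/3,\,4/3)$.

## IV. Main Results

### A. PDA Based Schemes

**Theorem 1.** For every class $\mathcal F$, every $(K,F,Z,S)$ PDA and every $\epsilon\in(0,N-1]$, the following triple is achievable with linear answers:
$$M=\frac ZFN+(1+\epsilon)\Big(1-\frac ZF\Big),\qquad R=(1+\epsilon)\frac S{LF},\qquad T=\Big(1+\frac1\epsilon\Big)\frac{N-1}{L}+R .$$

This triple does not depend on $\mathcal F$. When storage is scarce, the hints can be kept in the caches instead.

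**Theorem 2.** For every class $\mathcal F$, every $K$ and every $\gamma\in(0,N]$, the triple
$$\Big(\frac N\gamma+\gamma,\ \ \frac{N+\gamma}{L},\ \ \frac\gamma L\Big)$$
is achievable with linear answers.

**Remark 2.** The class $\mathcal F$ does affect the file length. The proof of Theorem 1 uses a MAN-PDA with at least $|\mathcal F|$ columns, so for fixed $N$ and $\epsilon<N-1$ its subpacketization is exponential in $|\mathcal F|$. Theorem 2 uses a larger array. Both theorems describe the long-file limit of Definition 1.

### B. Lower Bounds

**Theorem 3.**

(a) If $\mathcal F$ contains the $N$ coordinate projections, every achievable triple with $M\le N$ satisfies
$$LT\ge N,\qquad LR\ge\frac12\min\Big\{K,\frac{N-M}{M+1}\Big\}.\tag{3}$$

(b) Let $(\mu,\tau,r)$ be asymptotically achievable. For every $u\in[K]$ with $u\mu<1$,
$$\big(\tau-1+u\mu\big)\Big(\frac ru-1+u\mu\Big)\ge\frac{(1-u\mu)^2}{2},\tag{4}$$
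and both factors on the left are positive.

(c) If the schemes in (b) have linear answers, then also
$$\frac1\tau+\frac ur\le\frac1{1-u\mu}.\tag{5}$$

Part (a) adapts a standard caching converse [3]. Parts (b) and (c) are the new bounds. Inequality (5) is equivalent to (4) with the factor $1/2$ removed.

**Remark 3.** Bound (4) depends on blindness. If $I=A=0$ and $J=H$ were allowed, each server could hold whole samples and evaluate the demands itself. This would give $(\mu,\tau,r)=(0,1,K)$.

### C. Optimality of the PDA Based Schemes

**Theorem 4.** Let $\mathcal F$ contain the coordinate projections, and let $2\le M\le N$. There is an achievable triple $(M,T,R)$ such that $T\le6T'$ and $R\le18R'$ for every achievable triple $(M,T',R')$.

For large libraries we can compare loads at the same memory and the same storage. Define
$$\bar r(\mu,\tau)=\begin{cases}\dfrac{K\tau}{\tau-1+K\mu},&K\mu\le\frac12,\\[2mm] 1/\mu,&K\mu>\frac12,\ \mu\le\frac12,\\[1mm] 4(1-\mu),&\mu>\frac12.\end{cases}$$

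**Theorem 5.** In the setting of Definition 2, let $0\le\mu<1$ and $\tau\ge1$, with $(\mu,\tau)\ne(0,1)$. Then $\bar r/4\le r^*\le\bar r$. Consequently,
$$\frac14\le r^*(\mu,\tau)\Big/\frac{K(1-\mu)}{K\mu+1-1/\tau}\le8.\tag{6}$$
For $\mu=0$ and $\tau>1$,
$$K\Big(1+\frac1{2(\tau-1)}\Big)\le r^*(0,\tau)\le r^*_{\rm lin}(0,\tau)=K\Big(1+\frac1{\tau-1}\Big).\tag{7}$$
Finally, $r^*(0,1)=\infty$.

The reference expression in (6) is the MAN load with its coding gain $K\mu+1$ reduced by $1/\tau$.

### D. Numerical Results

Table II evaluates (7). For linear demands, (1) gives the value 1 in every column.

**Table II. Normalized load $r/K$ at $\mu=0$**

| Storage $\tau$ | 1 | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| Achieved, and optimal for linear answers | $\infty$ | 5 | 3 | 2 | 1.5 | 1.25 |
| Lower bound for all codes | $\infty$ | 3 | 2 | 1.5 | 1.25 | 1.125 |

## V. PDA Based Schemes for Arbitrary Functions

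We may assume $q>H$. Otherwise, group consecutive symbols into elements of a sufficiently large extension field. A symbol-wise function remains symbol-wise, and linear answers remain linear over $\mathbb F_q$. By closedness, we may also assume that $\epsilon$ and $\gamma$ are rational.

### A. Hints from a PDA

Fix a rational $\rho\in(0,1]$. Let $[b_{i,c}]$ be the MAN-PDA with $K'$ columns and $t=\rho K'$, where $K'$ can be taken as large as needed. Let it have $F'$ rows and $S'$ ordinary symbols. By (2),
$$\frac{S'}{F'}=\frac{K'(1-\rho)}{K'\rho+1}\le\frac1\rho-1.\tag{8}$$
The right side does not depend on the number of columns.

Label each column $c$ with a function $g_c$. For a *batch* of samples $\mathbf w_1,\dots,\mathbf w_{F'}$, define
$$\eta_s=\sum_{(i,c):\,b_{i,c}=s}g_c(\mathbf w_i),\qquad s\in[S'].$$

**Lemma 1.** For each column $c$, the values $g_c(\mathbf w_1),\dots,g_c(\mathbf w_{F'})$ are determined by the $\rho F'$ samples with $b_{i,c}=*$ and the $(1-\rho)F'$ hints whose indices occur in column $c$.

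*Proof.* If $b_{i,c}=*$, evaluate $g_c$ directly. Suppose $b_{i,c}=s$. Every other entry $(i',c')$ equal to $s$ satisfies $b_{i',c}=*$. Hence $\mathbf w_{i'}$ is available, and $g_{c'}(\mathbf w_{i'})$ can be subtracted from $\eta_s$. What remains is $g_c(\mathbf w_i)$. ∎

### B. The Scheme of Theorem 1

Take $\rho=\epsilon/(N-1)$. Label the columns so that every $f\in\mathcal F$ occurs, and fix one column for each $f$. Let $[a_{j,k}]$ be the given PDA for the users.

Split the samples into $LF$ equal parts indexed by $(l,j)\in[L]\times[F]$, each made of whole batches. Let $E_{l,j}$ be the vector of all samples and hints of part $(l,j)$. By (8), its length per sample is at most
$$N+\frac1\rho-1=(N-1)\Big(1+\frac1\epsilon\Big).\tag{9}$$

Let $\Pi_f$ be the coordinate projection that selects, in every batch, the data that Lemma 1 requires for $f$. Its output length per sample is
$$\rho N+1-\rho=1+\epsilon.\tag{10}$$
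For $\mathbf p\in\mathbb F_q^{\mathcal F}$, define the linear map $\Pi_{\mathbf p}=\sum_fp_f\Pi_f$.

*Server Storage Design.* The client draws independent uniform vectors $\Delta_{i,j}$ with the length of $E_{l,j}$. It also draws independent uniform vectors $V_{l,s}$, for $l\in[L+I]$ and $s\in[S]$, with the length of $\Pi_fE_{l,j}$. Define
$$\widetilde E_j(x)=\sum_{l=1}^LE_{l,j}x^{l-1}+\sum_{i=1}^I\Delta_{i,j}x^{L+i-1},\qquad \widetilde V_s(x)=\sum_{l=1}^{L+I}V_{l,s}x^{l-1}.$$
Choose distinct nonzero $\alpha_1,\dots,\alpha_H\in\mathbb F_q$. Server $h$ stores all $\widetilde E_j(\alpha_h)$ and all $\widetilde V_s(\alpha_h)$.

*Placement Phase.* User $k$ draws a uniform $\mathbf p_k\in\mathbb F_q^{\mathcal F}$ and caches it. If $a_{j,k}=*$, it caches the samples of the parts $(l,j)$, $l\in[L]$, without their hints. If $a_{j,k}=s$, it caches
$$V_{l,s}+\Pi_{\mathbf p_k}E_{l,j},\qquad l\in[L].\tag{11}$$

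*Delivery Phase.* User $k$ sends $\mathbf q_k=\mathbf p_k+\mathbf e_{f_k}$ to all servers, where $\mathbf e_f$ is the unit vector indexed by $f$. Server $h$ broadcasts $\mathbf q_{[K]}$ and the values at $\alpha_h$ of
$$\widetilde Y_s(x)=\widetilde V_s(x)+\sum_{(j,k):\,a_{j,k}=s}\Pi_{\mathbf q_k}\widetilde E_j(x),\qquad s\in[S].\tag{12}$$
These values are linear in $Z_h$.

### C. Verification of Constraint Conditions

*Server Security and Signal Security.* Fix $W$, the queries, and a set $\mathcal I$ of $I$ servers. The matrix $(\alpha_h^{L+i-1})_{h\in\mathcal I,i\in[I]}$ is invertible, so the shares $\widetilde E_j(\alpha_h)$, $h\in\mathcal I$, are jointly uniform. Given all $\Delta_{i,j}$, the polynomials $\widetilde Y_s$ are jointly uniform, because the $\widetilde V_s$ are.

By (12), these shares and polynomials determine $\widetilde V_s(\alpha_h)$ for $h\in\mathcal I$. Thus the joint distribution of $Z_{\mathcal I}$, the queries and all honest signals does not depend on $W$. Since $A\le I$, we can choose $\mathcal I$ to contain the adversarial servers. Both constraints follow.

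*Robust Recovery.* Every polynomial above has degree less than $L+I=J-2A$. Any $J$ evaluations therefore lie in a Reed-Solomon code of distance $2A+1$. So the $E_{l,j}$, which contain the library, can be recovered despite $A$ errors.

*Robust Decoding.* User $k$ recovers the queries by majority vote, and recovers each $\widetilde Y_s$ by Reed-Solomon decoding. It evaluates $f_k$ directly on its cached parts.

Suppose $a_{j,k}=s$. Every other entry $(j',k')$ equal to $s$ has $a_{j',k}=*$. The user can thus recompute $E_{l,j'}$, including its hints, from cached samples. Removing these terms from the coefficient of $x^{l-1}$ in (12) leaves $V_{l,s}+\Pi_{\mathbf q_k}E_{l,j}$. Subtracting (11) gives $\Pi_{f_k}E_{l,j}$, and Lemma 1 completes the decoding.

*Demand Privacy.* For any fixed demands and library, the vectors $\mathbf q_k$ with $k\notin\mathcal S$ are jointly uniform and independent of $(U,\mathbf p_{\mathcal S})$. Everything else in the view is a function of $(W,U,\mathbf p_{\mathcal S},f_{\mathcal S})$.

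### D. Performance

A user caches $N$ symbols per sample on a fraction $Z/F$ of the samples. By (10), it caches $1+\epsilon$ symbols per sample on the rest. Each server transmits $S$ vectors of length $(1+\epsilon)B/(LF)$, and stores key shares of the same total length. It also stores at most $B/L$ times the quantity in (9).

The lengths of $\mathbf p_k$ and $\mathbf q_k$ do not depend on $B$. Letting $B\to\infty$ proves Theorem 1. ∎

### E. The Scheme of Theorem 2

Take $\rho=\gamma/N$, and let $\overline{\mathcal F}$ be the linear span of $\mathcal F$. Label the columns of $[b_{i,c}]$ with tuples in $\overline{\mathcal F}^K$ so that every tuple occurs, and fix one column for each tuple.

Split the samples into $L$ equal parts made of whole batches. The servers hold shares of these parts as above, without hints. They also hold the evaluations of one uniform key polynomial with $L+I$ coefficients, each of length $\gamma B/L$.

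User $k$ draws a uniform function $p_k\in\overline{\mathcal F}$. It caches $p_k$ and three further items:

- the vector $p_k(W)$;
- the first $L$ coefficients of the key polynomial;
- the hints of every batch, computed from the $k$-th components of the column labels.

By (8), the memory is at most $1+\gamma+(N/\gamma-1)$ as $B\to\infty$.

The query of user $k$ is $f_k+p_k$. The tuple of queries selects a column $c$. Each server broadcasts the queries, together with its shares of the samples starred in column $c$ plus its key share. The load is $\gamma/L$ and the storage is $(N+\gamma)/L$.

Each user corrects errors, removes the key and obtains the starred samples. Lemma 1 gives it $(f_k+p_k)(W)$, from which it subtracts $p_k(W)$. Recovery, security and privacy follow exactly as in Section V-C. ∎

## VI. Lower Bounds of Storage Size and Communication Load

Fix any value of $P_{[K]}$ with positive probability. This does not change the distribution of $(W,Z_{[H]})$. For each demand vector, $X_h$ is now a fixed function of $Z_h$. Put $\mathcal I=[I]$ and $\mathcal L=\{I+1,\dots,I+L\}$.

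**Lemma 2.** The library is a function of $Z_{\mathcal I\cup\mathcal L}$. For each demand vector, $f_k(W)$ is a function of $(C_k,Z_{\mathcal I},X_{\mathcal L})$.

*Proof.* Suppose two realizations of $(W,U)$ agree on $(C_k,Z_{\mathcal I},X_{\mathcal L})$. Their honest signals on $[J]$ then differ only in the last $2A$ positions. Form a word that takes $A$ of these positions from each realization. It is within distance $A$ of both, so the decoder's output on it equals $f_k(W)$ in both. The same argument applies to the stored contents. ∎

### A. Proof of Theorem 3(a)

Measure entropy in files. Lemma 2 and server security give $N=\mathsf H(W|Z_{\mathcal I})\le LT$.

For the load, choose file indices $n_1,\dots,n_K$ successively. Write $O_k=(Z_{\mathcal I},C_{[k]},W_{n_1},\dots,W_{n_k})$. We have $\mathsf H(W|O_{k-1},C_k)\ge N+1-k(M+1)$. So some index $n_k$ satisfies
$$\mathsf H(W_{n_k}|O_{k-1},C_k)\ge(1-k/y)^+,\qquad y:=\frac{N+1}{M+1}.$$
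Let user $k$ demand $W_{n_k}$. By Lemma 2,
$$\mathsf H(X_{\mathcal L}|O_{k-1})\ge\mathsf H(W_{n_k}|O_{k-1},C_k)+\mathsf H(X_{\mathcal L}|O_k).$$
Hence $LR\ge\sum_{k\le K}(1-k/y)^+$.

If $K\le y-1$, this sum is at least $K/2$. Otherwise it equals $s-s(s+1)/(2y)$ with $s=\lfloor y\rfloor$. That is at least $(y-1)/2$, because $(y-s)(y-s-1)\le0$. This proves (3). ∎

### B. Quadratic Demands with Hidden Pointers

Let $(\mu,\tau,r)$ be asymptotically achievable. Fix real numbers
$$\sigma>r/u,\qquad\theta>\tau,\qquad0<w<1-u\mu,\tag{13}$$
and integers $n\ge2$ and $P\ge1$. Let $m$ be the largest multiple of $u$ with $n(m+P)\le N$. Since $nm/N\to1$, for large $N$ there is a scheme with
$$LR\le u\sigma,\qquad LT\le\theta nm,\qquad nm-uM\ge wnm .$$

Arrange $nm$ files into data blocks $D_j=(D_{j,1},\dots,D_{j,m})$, $j\in[n]$, and put $D=D_{[n]}$. Name another $nP$ files $\Xi_{a,j}$, where $a\in[P]$ is called a *pointer*. Consider the symbol-wise quadratic functions
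$$f_{a,i}(W)=\sum_{j=1}^n\Xi_{a,j}\,D_{j,i},\qquad a\in[P],\ i\in[m].$$
For each $a$, fix $m/u$ demand vectors in which users $1,\dots,u$ together request all of $f_{a,1},\dots,f_{a,m}$. Let $X_{a,h}$ collect the signals of server $h$ for these demand vectors. Put
$$X_a=(X_{a,h})_{h\in\mathcal L},\qquad Y=(Z_{\mathcal I},C_{[u]}).$$

For an assignment $x:[P]\to[n]$, condition on the event that $\Xi_{a,j}$ is the all-one vector when $x(a)=j$ and the zero vector otherwise. Call the resulting distribution $\mathbb P_x$. Under it, $f_{a,i}(W)=D_{x(a),i}$.

From now on, entropies and logarithms are in units of $mB$ symbols of $\mathbb F_q$. We will use four facts.

- **(F1)** $X_{a,h}$ is a function of $Z_h$ that does not depend on $x$. The alphabets of $X_a$ and $Z_{\mathcal L}$ have log-sizes at most $\sigma$ and $n\theta$, respectively.
- **(F2)** Under $\mathbb P_x$, the block $D_{x(a)}$ is a function of $(X_a,Y)$.
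- **(F3)** Under $\mathbb P_x$, we have $\mathsf H(D|Y)\ge nw$.
- **(F4)** The distribution of each $Z_h$ is the same under every $\mathbb P_x$.

Fact (F1) holds by construction, and (F2) follows from Lemma 2. The conditioning event depends only on $W$. Server security therefore gives (F4), and also shows that $Z_{\mathcal I}$ is independent of the uniform $D$ under $\mathbb P_x$. The $u$ caches remove at most $uM$ files of entropy, which gives (F3).

### C. Proof of Theorem 3(b)

The idea is that answers for pointers with the same target all contain that target. A blind server cannot tell which pointers these are, so this redundancy must appear in its storage.

Take $P=ng$ with $g\ge2$. Draw a uniform ordering $a_1,\dots,a_P$ of the pointers and an independent uniform ordering $j_1,\dots,j_n$ of the blocks. The $b$-th *group* is $\{a_{(b-1)g+1},\dots,a_{bg}\}$, and $x$ maps this group to $j_b$. Every entropy below is computed under $\mathbb P_x$ for fixed orderings and then averaged over the orderings.

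Define
$$\phi_p=\sum_{h\in\mathcal L}\mathsf H\big(X_{a_{p+1},h}\,\big|\,X_{a_1,h},\dots,X_{a_p,h}\big),\qquad0\le p<P.$$
By (F1) and (F4), each term is computed from a distribution of $Z_h$ that does not depend on the orderings. By symmetry of the random ordering, $\phi_p$ is non-increasing. Also $\phi_0\le\sigma$, and the chain rule gives $\sum_p\phi_p\le n\theta$. Therefore
$$g\sum_{b=1}^n\phi_{(b-1)g}\le g\sigma+n\theta.\tag{14}$$

Let $X^{b}$ collect the answers $X_a$ of group $b$, and let $X^{<b}$ collect those of the earlier groups. Put
$$v_b=\mathsf H(D_{j_b}|Y,X^{<b}).$$
Given $(Y,X^{<b})$, each answer of group $b$ has entropy at most $\phi_{(b-1)g}$. By (F2), each of them also determines $D_{j_b}$. Revealing that block first, we get
$$\mathsf H(X^b|Y,X^{<b})\le v_b+g\big(\phi_{(b-1)g}-v_b\big).$$
All groups together with $Y$ determine $D$. Summing over $b$ and using (F3) and (14) yields
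$$nw\le g\sigma+n\theta-(g-1)\sum_{b=1}^nv_b.\tag{15}$$

Next we bound $v_b$ from below. Given $x$ and $j_1,\dots,j_{b-1}$, the index $j_b$ is uniform on the remaining blocks. The earlier blocks are determined by $(Y,X^{<b})$. Subadditivity and (F3) give
$$v_b\ge\frac1n\mathsf H(D|Y,X^{<b})\ge w-\frac1n\mathsf H(X^{<b}|Y).$$
In particular $v_1\ge w$, while (F2) gives $v_1\le\sigma$. Every group satisfies
$$\mathsf H(X^b|Y)\le v_1+g(\sigma-v_1)\le\kappa,\qquad\kappa:=w+g(\sigma-w).$$
Thus $v_b\ge\big(w-(b-1)\kappa/n\big)^+$. Since $\kappa\ge w$,
$$\sum_{b=1}^nv_b\ge\int_0^n\Big(w-\frac{\kappa y}{n}\Big)^+dy=\frac{nw^2}{2\kappa}.$$

Substituting into (15), we obtain
$$\theta-w+\frac{g\sigma}{n}\ge\frac{(g-1)w^2}{2\big(w+g(\sigma-w)\big)}.$$
This holds for all $n,g\ge2$. Let $n\to\infty$ and then $g\to\infty$. It follows that $\sigma>w$, $\theta>w$ and $(\theta-w)(\sigma-w)\ge w^2/2$. Letting the three numbers in (13) tend to their limits proves (4). ∎

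### D. Proof of Theorem 3(c)

We need the entropy form of the Brascamp-Lieb inequality on finite abelian groups [19]. We include a proof by the doubling argument familiar from [20].

**Lemma 3.** Let $G$ be a finite abelian group, let $\Lambda_a$ be finitely many homomorphisms defined on $G$, and let $\lambda\ge0$. Every random element $\xi$ of $G$ satisfies
$$\lambda\mathsf H(\xi)-\operatorname{avg}_a\mathsf H(\Lambda_a\xi)\le\max_{G'\le G}\big[\lambda\log|G'|-\operatorname{avg}_a\log|\Lambda_aG'|\big].$$

*Proof.* Call the left side $\Phi(\xi)$. By compactness, choose a maximizer $\xi$ of $\Phi$ with the largest entropy. Let $\xi'$ be an independent copy. We have
$$\mathsf H(\xi+\xi')+\mathsf H(\xi|\xi+\xi')=2\mathsf H(\xi),$$
$$\mathsf H(\Lambda_a(\xi+\xi'))+\mathsf H(\Lambda_a\xi|\xi+\xi')\le2\mathsf H(\Lambda_a\xi).$$
So $\Phi(\xi+\xi')$, plus the mean of $\Phi$ over the conditional distributions of $\xi$ given $\xi+\xi'$, is at least $2\Phi(\xi)$. Hence $\xi+\xi'$ is also a maximizer.

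The choice of $\xi$ forces $\mathsf H(\xi+\xi')=\mathsf H(\xi)$, so $\xi+\xi'$ is independent of $\xi'$. The distribution of $\xi$ is therefore invariant under differences of points in its support. It is thus uniform on a coset of a subgroup, which proves the claim. ∎

With linear answers, $Z:=Z_{\mathcal L}$ lies in an additive group $G$ with $\log|G|\le n\theta$. Up to a constant, $X_a=\Lambda_aZ$. Here $\Lambda_a$ is a homomorphism that does not depend on $x$, and $\log|\Lambda_aG|\le\sigma$.

For a set $\mathcal P$ of pointers, define
$$d_{\mathcal P}(G')=\operatorname{avg}_{a\in\mathcal P}\log|\Lambda_aG'|,\qquad\beta_\lambda(\mathcal P)=\max_{G'\le G}\big[\lambda\log|G'|-d_{\mathcal P}(G')\big].$$
Fix an integer $p\ge1$, and put $\lambda_l=l/p$ for $0\le l\le p$.

*Step 1: Choosing the assignment.* Index the pointers by the leaves of a complete $n$-ary tree of depth $p^2$. Identify each node with the set of leaves below it.

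At every depth, the average over nodes of $\sum_{l<p}\beta_{\lambda_l}$ lies in $[0,pn\theta]$. Between some two consecutive depths it therefore increases by at most $n\theta/p$. So some node $\mathcal P$, with children $\mathcal P_1,\dots,\mathcal P_n$, satisfies
$$\sum_{l<p}\Big[\operatorname{avg}_j\beta_{\lambda_l}(\mathcal P_j)-\beta_{\lambda_l}(\mathcal P)\Big]\le\frac{n\theta}{p}.\tag{16}$$
Each bracket is nonnegative. Choose $x$ to equal $j$ on $\mathcal P_j$, and work under $\mathbb P_x$.

*Step 2: A chain of subgroups.* We use a filtration of Harder-Narasimhan type [21]. The function $\Phi_\lambda(G')=\lambda\log|G'|-d_{\mathcal P}(G')$ is supermodular on subgroups. Suppose $G'$ maximizes $\Phi_\lambda$ and $G''$ maximizes $\Phi_{\lambda'}$, where $\lambda'>\lambda$. Then
$$\Phi_{\lambda'}(G'+G'')-\Phi_{\lambda'}(G'')\ge\Phi_{\lambda'}(G')-\Phi_{\lambda'}(G'\cap G'')\ge\Phi_\lambda(G')-\Phi_\lambda(G'\cap G'')\ge0 .$$
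So $G'+G''$ also maximizes $\Phi_{\lambda'}$.

The subgroup $\{0\}$ maximizes $\Phi_0$. The group $G$ maximizes $\Phi_1$, since $\Phi_1(G')=\operatorname{avg}_a\log|G'\cap\ker\Lambda_a|$. Hence there is a chain
$$\{0\}=G_0\le G_1\le\dots\le G_p=G$$
in which $G_l$ maximizes $\Phi_{\lambda_l}$. With $\omega_l=\log|G_l/G_{l-1}|$, maximality gives
$$\lambda_{l-1}\omega_l\le d_{\mathcal P}(G_l)-d_{\mathcal P}(G_{l-1})\le\lambda_l\omega_l.\tag{17}$$
In particular,
$$\sum_l\omega_l\le n\theta,\qquad\sum_l\lambda_l\omega_l\le\sigma+\frac{n\theta}{p}.\tag{18}$$

*Step 3: An inequality at every level.* Put $Z^{(l)}=Z\bmod G_l$, and define
$$\begin{aligned}z_l&=\mathsf H(Z^{(l-1)}|Z^{(l)},Y),\\ y_l&=\mathsf H(D|Z^{(l)},Y)-\mathsf H(D|Z^{(l-1)},Y),\\ \delta_l&=\operatorname{avg}_j\big[\mathsf H(D_j|Z^{(l)},Y)-\mathsf H(D_j|Z^{(l-1)},Y)\big].\end{aligned}$$
These numbers are nonnegative, with $y_l\le z_l$ and $\sum_lz_l\le n\theta$. The pair $(Z^{(0)},Y)$ determines $D$. So subadditivity and (F3) give
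$$\sum_{l\le i}\delta_l\ge\frac1n\sum_{l\le i}y_l\quad\text{for all }i,\qquad\sum_{l\le p}y_l\ge nw.\tag{19}$$

For $a\in\mathcal P_j$, fact (F2) and the chain rule give
$$\begin{aligned}\log|\Lambda_aG_i|&\ge\mathsf H(\Lambda_aZ|Z^{(i)},Y)\\&\ge\mathsf H(D_j|Z^{(i)},Y)+\sum_{l\le i}\mathsf H\big(\Lambda_aZ\bmod\Lambda_aG_{l-1}\,\big|\,Z^{(l)},Y,D_j\big).\end{aligned}\tag{20}$$
The second step uses that $Z^{(l)}$ determines both $Z^{(i)}$ and $\Lambda_aZ\bmod\Lambda_aG_l$.

Apply Lemma 3 on $G/G_{l-1}$ to the conditional distributions of $Z^{(l-1)}$. Averaged over $a\in\mathcal P_j$, the $l$-th summand in (20) is at least
$$\lambda_{l-1}\mathsf H(Z^{(l-1)}|Z^{(l)},Y,D_j)-\Big[\beta_{\lambda_{l-1}}(\mathcal P_j)-\lambda_{l-1}\log|G_{l-1}|+d_{\mathcal P_j}(G_{l-1})\Big].$$
When we average over $j$, the entropy becomes $z_l-\delta_l$, and the bracket becomes the corresponding bracket of (16). Together with (17), this gives
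$$\sum_{l\le i}\lambda_l\omega_l\ge\sum_{l\le i}\big[\delta_l+\lambda_{l-1}(z_l-\delta_l)\big]-\frac{n\theta}{p}\ge\sum_{l\le i}\big[(1-\lambda_l)\delta_l+\lambda_ly_l\big]-\frac{2n\theta}{p}.\tag{21}$$

*Step 4: Combining the levels.* We use summation by parts twice. If all partial sums of a sequence are at most $e\ge0$, then weighting its terms by $b_1\ge b_2\ge\dots\ge0$ gives partial sums at most $b_1e$.

First apply this to $y_l/n-\delta_l$, using (19), with the weights $1-\lambda_l$. Then (21) implies, for every $i$,
$$\sum_{l\le i}(c_ly_l-\lambda_l\omega_l)\le\frac{2n\theta}{p},\qquad c_l:=\lambda_l+\frac{1-\lambda_l}{n}.$$
Next use the weights $1/c_l$, which decrease and are at most $n$. By (19),
$$nw\le\sum_l\frac{\lambda_l\omega_l}{c_l}+\frac{2n^2\theta}{p}.$$

Let $\psi(s,t)=nst/(t+(n-1)s)$, with $\psi(0,0)=0$. The $l$-th summand equals $\psi(\lambda_l\omega_l,\omega_l)$. The function $\psi$ is concave, homogeneous of degree one, and non-decreasing in both arguments. So (18) gives
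$$nw\le\psi\Big(\sigma+\frac{n\theta}{p},\,n\theta\Big)+\frac{2n^2\theta}{p}.$$
Letting $p\to\infty$ yields
$$\frac1\sigma+\frac{n-1}{n\theta}\le\frac1w .$$
Now let $n\to\infty$ and take the limits in (13). This proves (5). ∎

## VII. Optimality of the PDA Based Schemes

### A. Proof of Theorem 4

Use Theorem 1 with $\epsilon=1/2$, and put $t=K(M-3/2)/(N-3/2)$. Share memory between the MAN-PDAs with parameters $\lfloor t\rfloor$ and $\lceil t\rceil$. The average value of $S/F$ is at most
$$\frac{K-t}{\lfloor t\rfloor+1}\le\min\Big\{K,\frac{K-t}{t}\Big\}=\min\Big\{K,\frac{N-M}{M-3/2}\Big\}.$$
For $M\ge2$ this gives $LR\le3(N-2)$, and hence $LT=3(N-1)+LR\le6N$.

By (3), the storage is within a factor of 6 of optimal. The load is within a factor of $3(M+1)/(M-3/2)\le18$. ∎

### B. Proof of Theorem 5

For every $\gamma>0$, the triples
$$\Big(0,\ 1+\frac K\gamma,\ K+\gamma\Big),\qquad\Big(\frac1\gamma,\ 1,\ \gamma\Big),\qquad(1,1,0)\tag{22}$$
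are asymptotically achievable with linear answers. The first comes from Theorem 1 with $t=0$ and $\epsilon=\gamma/K$. The second comes from Theorem 2. The third comes from Theorem 1 with $t=K$ and $\epsilon=N-1$.

1. Suppose $K\mu\le1/2$. Set $\gamma=K/(\tau-1+K\mu)$. Mix the first two triples of (22), giving the second the weight $\mu\gamma\le1$. The result is $(\mu,\tau,\gamma\tau)$, and $\gamma\tau=\bar r$. With $w=1-K\mu$, bound (4) for $u=K$ gives
$$r^*\ge Kw\,\frac{2\tau-w}{2(\tau-w)}.$$
Since $\tau\ge1$ and $w\in[1/2,1]$,
$$\frac{\bar r}{r^*}\le\frac{2\tau}{w(2\tau-w)}\le\frac2{w(2-w)}\le\frac83 .$$

2. Suppose $K\mu>1/2$ and $\mu\le1/2$. The second triple with $\gamma=1/\mu$ achieves $\bar r$. By (3),
$$r^*\ge\frac12\min\Big\{K,\frac{1-\mu}{\mu}\Big\}\ge\frac1{4\mu}.$$

3. Suppose $\mu>1/2$. Mixing $(1/2,1,2)$ with $(1,1,0)$ achieves $4(1-\mu)$. Theorem 3(b) with $u=1$ gives $r^*\ge1-\mu$.

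This proves $\bar r/4\le r^*\le\bar r$.

For (6), put $y=K\mu$ and $b=1-1/\tau$. In the three cases, the ratio of $\bar r$ to $K(1-\mu)/(y+b)$ is, respectively,
$$\frac{y+b}{(1-\mu)(y+b-yb)}\in[1,4],\qquad\frac{1+b/y}{1-\mu}\in[1,6],\qquad4\Big(\mu+\frac bK\Big)\in[2,8].$$

For $\mu=0$, the first triple of (22) gives $r^*_{\rm lin}\le K\tau/(\tau-1)$. Bounds (4) and (5) with $u=K$ give the rest of (7). At $(\mu,\tau)=(0,1)$, no finite $r$ satisfies (4). ∎

## VIII. Conclusion

For long files, blind and adversarial servers can deliver arbitrary symbol-wise functions while keeping signal security, demand privacy and the coded caching gain. With caches of at least two files, this costs only constant factors in storage and load over file retrieval. For large libraries and classes containing the polynomials of degree at most two, we determined the optimal load within a factor of 4. We determined it exactly for linear answers at sublinear memory.

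Two questions remain open. We do not know whether nonlinear answers can use the factor of two between the excess loads in (7). We also do not know how much the file length can be reduced for structured classes such as polynomials of bounded degree.
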